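# A Sharp Rank Threshold for Two-Factor Recovery in Nonlinear Low-Rank Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank adaptation (LoRA) trains two thin factors on top of a frozen weight. When a nonlinearity follows that weight, how much rank keeps training out of bad local minima? We answer this question for a single Leaky-ReLU layer with Gaussian inputs and a target update of rank $r^\star$. If the adapter rank satisfies

$$r>\Big(1+\frac{16\pi^2}{729}\Big)r^\star\approx1.2166\,r^\star,$$

then every local minimum of the population loss recovers the target exactly. This holds for every slope, including ReLU, and for every base weight and target, with no condition on angles, spectral gaps or the size of the update. The threshold is sharp to within one unit of rank. For ReLU and small slopes, bad minima occur at $r=r^\star$ and at every larger rank that is at least one below the threshold. For positive slopes and generic base weights, we prove that above the threshold gradient descent on both factors recovers the target from almost every initialization. We also give a finite-sample landscape theorem with sample size linear in the input dimension. The loss has curvature unbounded below, so restricted-isometry theory does not apply. The constant comes from a sharp inequality between the gradient, the residual and the curvature of a single neuron.

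## 1 Introduction

LoRA (Hu et al., 2022) replaces a weight $W_0$ by $W_0+BC^\top$ and trains $B$ and $C$. Its rank plays two roles. It determines which updates can be represented, and it determines which local minima the optimizer can meet. We study the second role in a model where the activation is not linearized.

Our starting point is *A Local Theory of Gradient-Based Rank-One Recovery in Nonlinear Low-Rank Models* (Anonymous, 2026), cited below as [LT]. That paper shows that the rescaled gradient approximates the unrecovered part of the update while each student neuron lies in a narrow sector around its teacher. It deduces recovery for a procedure that locks each rank-one direction. Its experiments find that freeing both factors is considerably more accurate, and it leaves the analysis of that case open.

**Problem statement.** A teacher outputs $\sigma_\alpha(x^\top(W_0+\Delta))$ on Gaussian inputs, where $\sigma_\alpha$ is Leaky ReLU and $\Delta$ has rank $r^\star$. The student knows $W_0$ and minimizes squared error over both factors of a rank-$r$ adapter. For which $r$ is every local minimum global, whatever $W_0$ and $\Delta$ may be? Does gradient descent then find $\Delta$?

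**What changes with free factors.** Free factors can carry a neuron far from its teacher, where the gradient no longer approximates the residual. A short ReLU neuron pointing away from its teacher has a large residual and almost no gradient. No bound in terms of a condition number can handle such points.

We use a different relation. Let $A$ be the rescaled negative gradient of one neuron and $R$ its residual. Let $k$ be the curvature of its loss orthogonal to the plane of student and teacher. Whenever $k\ge0$,

$$k\cdot\operatorname{dist}(R,\operatorname{span}A)\le\frac{4\pi}{27}\,\|A\|. \tag{1}$$

Second-order optimality supplies $k\ge0$, so no sector assumption is needed. The left side of (1) measures the cost of rotating a spare adapter direction toward the missing part of the target, and $\|A\|$ measures the gain. There are at least $r-r^\star$ spare directions and at most $r^\star$ missing ones. The gain wins once $(r-r^\star)/r^\star>(4\pi/27)^2$.

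**Contributions.**

- We determine, to within one, the rank that removes all spurious local minima (Theorems 4.1 and 4.2).
- We prove global convergence of unregularized two-factor gradient descent for positive slopes and generic base weights (Theorem 4.3). For ReLU, finitely many local restarts suffice (Corollary 4.4).
- We show that one batch of size linear in $d$ leaves no wrong adapter optimal within a prescribed fraction of its distance to the target (Theorem 4.5).

## 2 Related Work

**Overparameterized low-rank landscapes.** Factorized matrix problems have benign landscapes under restricted isometry (Ge et al., 2017; Ha et al., 2020). R. Y. Zhang (2022) and McRae & Zhang (2026) obtained sharp rank thresholds under such two-sided curvature bounds. These thresholds diverge with the condition number. McRae (2026) goes beyond restricted isometry for linear measurements. From this literature we borrow the idea of summing second-order tests that pair spare directions with missing ones. Our loss is nonconvex before factorization and has no finite condition number, yet its threshold is a small absolute constant.

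**Low-rank fine-tuning.** Jang et al. (2024) exclude spurious minima for linearized networks. Kim et al. (2025) exclude them when the one-point convexity constant exceeds half the smoothness constant, and otherwise allow high-rank failures. For ReLU that convexity constant can be zero. B. Zhang et al. (2026) prove a rank threshold assuming positive restricted curvature, which fails here. Nguyen-Chi et al. (2026) show that a general nonconvex loss can retain spurious minima at every rank.

In the model we study, LoRA-One (Y. Zhang et al., 2025) proves linear convergence of preconditioned descent from a spectral initialization, under conditions on the teacher. Together with [LT], it is the closest earlier work. Neither describes the global landscape. Dayi & Chen (2024) and Nwemadji et al. (2026) analyze adapter dynamics in scalar-output models.

**ReLU teacher–student landscapes.** Safran & Shamir (2018) found spurious minima for sums of ReLUs, and Safran et al. (2021) studied how extra neurons destabilize them. The single-neuron derivatives used below are standard in that literature. In our model each neuron has its own label, and the neurons interact only through the rank constraint.

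## 3 Setup and Algorithm

Let $\sigma_\alpha(z)=\max\{z,\alpha z\}$ with $\alpha\in[0,1)$, and let $x\sim\mathcal N(0,I_d)$. The teacher weight is $W^\star=W_0+\Delta\in\mathbb R^{d\times m}$, where $\operatorname{rank}\Delta=r^\star\ge1$. For independent inputs $x_1,\dots,x_N$, put

$$\mathcal L_N(W)=\frac1{2N}\sum_{i=1}^N\|\sigma_\alpha(x_i^\top W)-\sigma_\alpha(x_i^\top W^\star)\|^2,\qquad \mathcal L_{\rm pop}=\mathbb E\mathcal L_N .$$

We use the constants

$$\mu_\alpha=\frac{1+\alpha^2}{2},\qquad c=\frac{(1-\alpha)^2}{1+\alpha^2}\in(0,1],\qquad \gamma=\frac{16\pi^2}{729}=0.21661\ldots$$

Write $f=\mathcal L_{\rm pop}/\mu_\alpha$. The two-factor objective is

$$F(B,C)=f(W_0+BC^\top),\qquad B\in\mathbb R^{d\times r},\quad C\in\mathbb R^{m\times r}.$$

The *residual* is $R=W^\star-W$ and the *surrogate* is $A=-\nabla f(W)$. Their columns are $R_j$ and $A_j$. The columns of $W,W^\star,W_0$ are $w_j,w_j^\star,w_{0,j}$. Norms are Euclidean or Frobenius, and $H[v]=v^\top Hv$.

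Column $j$ is *dead* if $w_j=0\ne w_j^\star$. The objective is $C^2$ wherever no column is dead. A *second-order point* is a point without dead columns at which $\nabla F=0$ and $\nabla^2F\succeq0$. A local minimizer is *spurious* if $BC^\top\ne\Delta$.

> **Algorithm 1: Two-factor gradient descent**
>
> **Require:** initial factors $(B_0,C_0)$ and step size $\eta$.
>
> **For** $t=0,1,\dots$: compute $A=-\nabla f(W_0+B_tC_t^\top)$, then set $B_{t+1}=B_t+\eta AC_t$ and $C_{t+1}=C_t+\eta A^\top B_t$.

## 4 Theory

We first locate the threshold and then turn to gradient descent and finite samples. All proofs are in Appendix A.

### 4.1 The rank threshold

**Theorem 4.1 (No spurious minima).** *Let $r>(1+\gamma)r^\star$. For all $\alpha\in[0,1)$, $d$, $m$, $W_0$ and $\Delta$ of rank $r^\star$, every local minimizer and every second-order point of $F$ satisfies $BC^\top=\Delta$.*

**Theorem 4.2 (Sharpness).** *Let $r=r^\star+s$, where either $s=0$ or $0<s<\gamma(r^\star+\frac12)-1$. Take $d=r+r^\star$ and $m=2(s+1)r^\star$. There are a rank-$r^\star$ target $\Delta$, a nonempty open set of base weights and $\alpha_0>0$ such that, for these bases and all $\alpha\in[0,\alpha_0]$:*

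1. *$F$ has a spurious local minimizer;*
2. *for all sufficiently small $\eta$, Algorithm 1 keeps $B_tC_t^\top$ bounded away from $\Delta$ on a nonempty open set of initializations.*

**Reading the threshold.** The least rank from which on no instance has a spurious minimum is $\lfloor(1+\gamma)r^\star\rfloor$ or $\lfloor(1+\gamma)r^\star\rfloor+1$. This is true for ReLU alone, and also for the family of all positive slopes. The least rank is exactly $r^\star+1$ for $r^\star\le4$. It is $11$ for $r^\star=9$, and it is $77$ or $78$ for $r^\star=64$.

### 4.2 Global convergence

**Theorem 4.3 (Gradient descent).** *Let $r>(1+\gamma)r^\star$, and fix a bounded set of initial factors. There is $\eta_0>0$ such that, for each $\eta\in(0,\eta_0)$ and almost every initialization in that set, Algorithm 1 is well defined and converges. Its limit satisfies $BC^\top=\Delta$ or has a dead column. If*

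$$\alpha>0\quad\text{and}\quad\langle w_{0,j},w_j^\star\rangle\ne0\ \text{ whenever }w_j^\star\ne0, \tag{2}$$

*then for almost every initialization $B_tC_t^\top\to\Delta$.*

For each $\Delta$, the inner-product condition in (2) holds for almost every $W_0$. It allows base neurons that point almost opposite to their teachers. The bad bases in Theorem 4.2 form an open set, so $\gamma$ cannot be lowered in Theorem 4.3 either.

**Corollary 4.4 (ReLU and unknown rank).** *Run Algorithm 1 to its limit each time, with a sufficiently small step.*

1. *Let $r>(1+\gamma)r^\star$, with any $\alpha\in[0,1)$ and any $W_0$. After each limit of positive loss, restart from a uniformly random point of smaller loss in an arbitrarily small ball around that limit. Almost surely, $\Delta$ is recovered after finitely many restarts.*
2. *Assume (2). Run ranks $r=1,2,\dots$ from bounded initial distributions with densities, and stop at the first limit of zero loss. Almost surely this returns $\Delta$, at a rank at most $\lfloor(1+\gamma)r^\star\rfloor+1$.*

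### 4.3 One finite batch

The empirical loss is piecewise quadratic in $W$, and its pointwise Hessian misses the curvature carried by the kinks. We therefore examine it at a small fixed relative scale.

**Theorem 4.5 (Empirical landscape).** *For every $\alpha\in[0,1)$, $r$ and $\rho\in(0,1]$ there is a constant $C_{\alpha,r,\rho}$ with the following property. Suppose $N\ge C_{\alpha,r,\rho}(d+\log(1/\delta))$. With probability at least $1-\delta$, simultaneously for all $m$, $W_0$ and $\Delta$ with $r>(1+\gamma)r^\star$, every $\widehat\Delta\ne\Delta$ of rank at most $r$ admits a $\Delta'$ of rank at most $r$ such that*

$$\|\Delta'-\widehat\Delta\|\le\rho\,\|\Delta-\widehat\Delta\|,\qquad \mathcal L_N(W_0+\Delta')<\mathcal L_N(W_0+\widehat\Delta).$$

The order in $d$ is optimal. If $N<d$, adding to $\Delta$ a rank-one matrix whose columns are orthogonal to the data gives a wrong adapter of zero loss.

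## 5 Discussion

In this model, the ability to represent the update is not enough: a rank-one adapter can be trapped by a rank-one target with two inputs and two outputs. About 22% extra rank removes every such trap, regardless of dimension or conditioning.

**Implication for sequential training.** [LT] proposes to reach free two-factor training by showing that the factors rotate only slightly away from the gradient dyad. Our argument needs no such bound, because rotation is what supplies the descent direction. In Corollary 4.4, each stage may start from the previous factors, extended by the leading gradient dyad and slightly perturbed. Zero loss is then a stopping rule that does not use $r^\star$. The price is that earlier factors remain trainable.

## 6 Limitations and Future Work

The results concern one noiseless layer with Gaussian inputs. The lower bound is worst-case, and its basins may be small. It is sharp for ReLU and uniformly over positive slopes, but we do not determine the threshold at each fixed positive slope.

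Theorem 4.3 concerns the population loss and gives no rate. It covers arbitrarily small random perturbations of the usual initialization with one zero factor, but not that initialization itself. For ReLU we have not excluded convergence to a dead column without restarts. The constant in Theorem 4.5 is not explicit, and that theorem leaves room for empirical minima with very small basins.

## A Proofs of Main Theory Results

### A.1 Calculus for one column

The loss is a sum $f=\sum_jf_j(w_j)$. Fix a column and drop the index from its vectors. Let $\theta$ be the angle between $w$ and $w^\star$. The Gaussian kernel formula (Cho & Saul, 2009) gives

$$f_j(w)=\tfrac12\|w-w^\star\|^2-c\,g(w),$$

$$g(w)=2\,\mathbb E[\sigma_0(-x^\top w)\sigma_0(x^\top w^\star)]=\frac{\|w\|\|w^\star\|}{\pi}(\sin\theta-\theta\cos\theta).$$

The function $g$ is convex. Since $2\sin\theta+(\pi-2\theta)\cos\theta$ is smallest at $\theta=\pi/2$, we also have

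$$f_j(v)+f_j(-v)-2f_j(0)\le\|v\|^2-\tfrac{2c}{\pi}\|v\|\|w^\star\|. \tag{3}$$

Suppose $w$ and $w^\star$ are linearly independent. Write $\hat w=w/\|w\|$ and $w^\star=\|w^\star\|(\cos\theta\,\hat w+\sin\theta\,q)$, where $q\perp\hat w$ is a unit vector. Set

$$h=\frac{c\|w^\star\|\sin\theta}{\pi\|w\|},\qquad k=1-h,\qquad J=\hat w\hat w^\top-qq^\top .$$

Differentiating with $\nabla\theta=-q/\|w\|$ gives

$$A=(1-c\theta/\pi)\,w^\star-kw,\qquad H:=\nabla^2f_j=kI+hJ\preceq I. \tag{4}$$

These formulas extend continuously, with $h=0$, to collinear columns that are not dead. There $H=I$, and $A$ is a positive multiple of $R$. In particular, $f$ is $C^2$ away from dead columns.

We need two more facts. First, $A=\mu_\alpha^{-1}\mathbb E[\chi(x)xx^\top]R$, where $\chi\in[0,1]$ is a secant slope of $\sigma_\alpha$ times $\sigma_\alpha'(x^\top w)$. We have $\chi=1$ when both preactivations are positive. Together with the collinear case, this yields

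$$\langle A,R\rangle>0\quad\text{if the column is not dead and }R\ne0. \tag{5}$$

Second, the odd and even parts of $\sigma_\alpha(z)=\frac{1+\alpha}2z+\frac{1-\alpha}2|z|$ contribute orthogonally to the loss. Keeping only the odd part gives

$$f(W)\ge\tfrac14\|W-W^\star\|^2 . \tag{6}$$

### A.2 A scalar inequality

**Lemma A.1.** *Let $\theta\in(0,\pi)$, $P\ge\pi-\theta$ and $\kappa\ge0$. Put $h=1/(1+\kappa)$, $k=1-h$ and*

$$\zeta=1-\theta\cot\theta,\quad \xi=\kappa-P\cot\theta,\quad D=\xi^2+P^2,\quad \omega=\frac{\kappa\theta-P}{D}=\frac{\theta\xi-P\zeta}{D}.$$

*Then $|\omega|<1$, and at least one of the following holds:*

- *(a) $\omega^2(k/\gamma+h)\le1$;*
- *(b) $0<k\omega\le\sqrt\gamma$ and $\xi\ge11P/4$.*

*Proof.* Put $\varphi=\pi-\theta$. Note that $\sqrt\gamma=4\pi/27=0.4654\ldots$ and $1/\gamma<4.62$. Alternative (a) holds whenever $|\omega|\le\sqrt\gamma$.

We use $\csc^2t\ge t^{-2}+\frac13$ and the expansion $1/t-\cot t=\sum_{n\ge1}2t/(n^2\pi^2-t^2)$ on $(0,\pi)$. The sum is increasing and lies between $t/3$ and $(t/3)/(1-t^2/\pi^2)$. Hence $\zeta\ge\theta^2/3$ and, for $\varphi\le\pi/2$,

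$$1-\varphi\cot\varphi\le\frac{2\varphi}\pi,\qquad \zeta=\frac\pi\varphi-\theta\Big(\frac1\varphi-\cot\varphi\Big)\ge\frac\pi\varphi-\frac{\pi\varphi}3\ge\frac\pi\varphi-2. \tag{7}$$

*Case 1: $\omega<0$.* Set $a=\kappa\theta/P\in[0,1)$ and $M=P/D$, so that $|\omega|=M(1-a)$. Since $k\le\kappa$,

$$\omega^2(k/\gamma+h)\le(1-a)^2\big(M^2+3.62\,a\,M^2P/\theta\big).$$

As $(1-a)^2(1+2a)\le1$, it suffices to show $M<1$ and $M^2P/\theta\le0.552$.

If $\theta\ge\pi/2$, then $D\ge P^2/\sin^2\varphi$. Thus $MP\le1$ and $M\le\sin^2\varphi/\varphi\le\sqrt3/2$. It follows that $M^2P/\theta\le\sqrt3/\pi<0.552$.

If $\theta<\pi/2$, then $M\le1/P<1$. For $P\ge2.15$ we have $|\omega|\le\sqrt\gamma$. For $\pi/2<P<2.15$ we have $P\theta\ge P(\pi-P)>2$, so $M^2P/\theta<1/2$.

*Case 2: $\omega\ge0$ and $\theta\le\pi/2$.* Maximizing over $\xi$ gives

$$\omega\le\frac{\sqrt{\theta^2+\zeta^2}-\zeta}{2P}\le\frac{\theta^2}{\pi(\theta+\zeta)}\le\frac{\theta}{\pi(1+\theta/3)}<\frac13,$$

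so (a) holds.

*Case 3: $\omega\ge0$ and $\theta>\pi/2$.* By $P\ge\varphi$ and (7), $D\ge(1+\kappa)^2-4\kappa\varphi/\pi$. Also $hk^2\le4/27$, which implies $4k^2\le1+\kappa$. Therefore

$$\pi hkD\ge\pi\kappa-4k^2\varphi\ge\pi\kappa-(1+\kappa)\varphi\ge\kappa\theta-P.$$

This proves

$$\omega\le\pi hk\le\pi/4,\qquad k\omega\le\pi hk^2\le\sqrt\gamma .$$

If $\sqrt\gamma<\omega\le1/2$, then $hk>4/27$. Hence $h>0.18$ and $k/\gamma+h<4$, which gives (a).

Finally, let $\omega>1/2$ and put $\lambda=\xi/P>0$. Then $2(\theta\lambda-\zeta)>\varphi(1+\lambda^2)$, that is,

$$2\pi\lambda>\varphi(1+\lambda)^2+2\zeta .$$

The bound $\zeta\ge\pi/\varphi-2$ and the AM–GM inequality give $2\pi\lambda>2\sqrt{2\pi}(1+\lambda)-4$. Hence $\lambda>3/4$, and in particular $(1+\lambda)^2>2\pi/3$. The stronger bound on $\zeta$ in (7), again with AM–GM, now gives

$$\tfrac\pi2\lambda^2-(1+\lambda)^2+\tfrac{2\pi}3>0 .$$

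This convex quadratic is below $-0.08$ at both $3/4$ and $11/4$. Thus $\lambda>11/4$, and (b) holds. ∎

### A.3 The second variation of one column

**Lemma A.2.** *Let $\mathcal U_0\subseteq\mathcal U$ and $\mathcal Z\perp\mathcal U$ be subspaces with $\dim\mathcal U\ge2$. Suppose $s=\dim\mathcal U_0$ and $\ell=\dim\mathcal Z$ satisfy $s>\gamma\ell$. Consider a column that is not dead and satisfies*

$$0\ne R\in\mathcal U+\mathcal Z,\qquad A\perp\mathcal U,\qquad H[u]\ge0\ \text{ for all }u\in\mathcal U .$$

*Then there is $y\in\mathbb R^d$ such that*

$$Q(y):=\sum_{u,z}\Big(H\big[\langle z,y\rangle u-\langle u,R\rangle z\big]-2\langle z,y\rangle\langle z,A\rangle\Big)<0,$$

*where $u$ and $z$ range over orthonormal bases of $\mathcal U_0$ and $\mathcal Z$.*

*Proof.* For a collinear column, $R$ is parallel to $A$, both lie in $\mathcal Z$, and $H=I$. Then $Q(A)=-s\|A\|^2<0$. Assume from now on that $w$ and $w^\star$ span a plane.

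*Coordinates.* The space $\mathcal U$ contains a unit vector $u\perp\hat w$, and $0\le H[u]\le k$. Thus $\kappa=k/h\ge0$. Put $P=\pi/c-\theta$ and use the notation of Lemma A.1. In the basis $(-\hat w,q)$, and in units of $h\|w\|$, formula (4) reads

$$A=(\xi,P),\qquad R=(\xi+\zeta,\ P+\theta),\qquad J=\operatorname{diag}(1,-1).$$

Rescale $w$ and $w^\star$ together so that $\|A\|=1$. This leaves $H$ unchanged. With the unit vector $n=(-P,\xi)/\sqrt D$, which is orthogonal to $A$, we obtain

$$R=\Lambda A+\omega n,\qquad \Lambda=1+\frac{\kappa\zeta+P(\theta-\sin\theta\cos\theta)/\sin^2\theta}{D}\ge1. \tag{8}$$

Both alternatives of Lemma A.1 imply $k|\omega|\le\sqrt\gamma$, which is inequality (1).

*The test vector.* Take $y=tA+\omega n$, where $t>0$ and $kt\le1$. Put $v=tn-\omega A$ and $G=2t-kt^2>0$. Let $\Pi_0,\Pi_1,\Pi_2$ be the projections onto $\mathcal U_0$, $\mathcal Z$ and $(\mathcal U+\mathcal Z)^\perp$. The numbers $\lambda_i=\|\Pi_in\|^2$ sum to at most one.

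Set $\tau=\omega/\Lambda$. From $\Pi_2R=0$ we get $\Pi_2A=-\tau\Pi_2n$. Since $A=\Pi_1A+\Pi_2A$, it follows that

$$\|\Pi_1A\|^2=1-\tau^2\lambda_2,\qquad\langle\Pi_1A,n\rangle=\tau\lambda_2 .$$

Because $u\perp A$, the projection of $\langle z,y\rangle u-\langle u,R\rangle z$ onto the plane is $\langle u,n\rangle\langle z,A\rangle v$. Using $H=kI+hJ$, we find

$$\begin{aligned}Q(y)&=s\big(k\|\Pi_1y\|^2-2\langle\Pi_1A,y\rangle\big)+\ell k\omega^2\lambda_0+h\lambda_0\|\Pi_1A\|^2J[v]\\&=s\big(-G(1-\tau^2\lambda_2)+2(kt-1)\omega\tau\lambda_2+k\omega^2\lambda_1\big)+\ell k\omega^2\lambda_0+h\lambda_0\|\Pi_1A\|^2J[v].\end{aligned}$$

The term containing $kt-1$ is nonpositive. Hence

$$Q(y)\le-sG+\lambda_0\big(\ell k\omega^2+h\max\{J[v],0\}\big)+\lambda_1\,sk\omega^2+\lambda_2\,sG\tau^2 .$$

It suffices to make the coefficient of each $\lambda_i$ smaller than $sG$. For $\lambda_2$ this follows from $|\tau|\le|\omega|<1$.

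*Alternative (a).* Take $t=1$, so that $G=1+h>k\omega^2$. We have $J[v]\le1+\omega^2$ and $s\ge1$. The coefficient of $\lambda_0$ is therefore at most

$$s\big(\omega^2(k\ell/s+h)+h\big)<s(1+h).$$

Strictness follows from $\ell/s<1/\gamma$ if $k\omega\ne0$, and from $|\omega|<1$ otherwise.

*Alternative (b).* Take $t=1/k$, so that $G=1/k$. Since $(1+\sqrt\gamma)/(1-\sqrt\gamma)<11/4$, we have $0<P+k\omega\xi\le\xi-k\omega P$. Thus

$$J[v]=\frac{(P+k\omega\xi)^2-(\xi-k\omega P)^2}{k^2D}\le0 .$$

The coefficients of $\lambda_0$ and $\lambda_1$ are at most $\ell\gamma/k$ and $s\gamma/k$. Both are smaller than $s/k$. ∎

### A.4 Proof of Theorem 4.1

*Step 1: local minimizers have no dead columns.* Suppose column $j$ is dead at a local minimizer. If $B\ne0$, vary row $j$ of $C$ in a direction that moves $w_j$. If $B=0$, all nearby points $(0,C')$ have the same value and are also local minimizers. We may then assume that row $j$ of $C$ is nonzero, and vary $B$ so as to move $w_j$.

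In either case $W$ is affine in the variation parameter $t$. By (3), column $j$ contributes at most $O(t^2)-a|t|$ to the symmetric second difference, for some $a>0$. By convexity of $g$, every other column contributes at most $O(t^2)$. This contradicts minimality. Every local minimizer is therefore a second-order point.

*Step 2: rank-deficient factors.* At a second-order point, $B^\top A=0$, and for every direction $(\dot B,\dot C)$,

$$\sum_jH_j\big[(\dot BC^\top+B\dot C^\top)_j\big]-2\langle A,\dot B\dot C^\top\rangle\ge0 .$$

Suppose $Bv=0$ for a unit vector $v$. Take $\dot B=av^\top$ and $\dot C=t\,bv^\top$ for arbitrary vectors $a,b$. The first term does not depend on $t$, so $a^\top Ab=0$. Thus $A=0$, and $R=0$ by (5).

*Step 3: full-rank factors.* Otherwise $\mathcal U=\operatorname{col}B$ has dimension $r\ge2$, and every $A_j$ is orthogonal to it. Write $\widehat\Delta=BC^\top$. Choose $\dot B=KB$ and $B\dot C^\top=Y$, where $K\in\mathbb R^{d\times d}$ and the columns $Y_j\in\mathcal U$ are arbitrary. The second variation becomes

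$$\mathcal Q(K,Y)=\sum_j\Big(H_j[K\widehat\Delta_j+Y_j]-2\langle A_j,KY_j\rangle\Big), \tag{9}$$

and it is nonnegative. Taking $K=0$ shows that each $H_j$ is positive semidefinite on $\mathcal U$.

Let $\mathcal U_0=\mathcal U\cap(\operatorname{col}\Delta)^\perp$, and let $\mathcal Z$ be the projection of $\operatorname{col}\Delta$ onto $\mathcal U^\perp$. Then $R_j\in\mathcal U+\mathcal Z$, and

$$\dim\mathcal U_0\ge r-r^\star>\gamma r^\star\ge\gamma\dim\mathcal Z .$$

Choose $y_j$ by Lemma A.2 if $R_j\ne0$, and set $y_j=0$ otherwise. For basis vectors $u\in\mathcal U_0$ and $z\in\mathcal Z$, use $K=zu^\top$ and $Y_j=\langle z,y_j\rangle u$ in (9). Since $u\perp\Delta_j$, we have $K\widehat\Delta_j=-\langle u,R_j\rangle z$. Summing over $u$ and $z$ gives

$$\sum_jQ_j(y_j)\ge0. \tag{10}$$

Columns with $R_j=0$ contribute zero, and all others contribute a negative amount. Hence $R=0$. ∎

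### A.5 Proof of Theorem 4.2

We first take $\alpha=0$. Fix an orthonormal basis of $\mathbb R^d$ consisting of $u_1,\dots,u_s$, $u'_1,\dots,u'_{r^\star}$ and $z_1,\dots,z_{r^\star}$. Let $\mathcal U$ be the span of the first two groups and $\mathcal Z$ the span of the third.

*An extremal column.* Take $\theta$ near $\pi$ and $\|w\|=3\|w^\star\|\sin\theta/\pi$, so that $h=1/3$ and $\kappa=2$. Normalize $\|A\|=1$ and write $R=\Lambda A+\omega n$ as in (8). As $\theta\to\pi$, we have $P\to0$ and $\xi\to3$. Therefore

$$\omega\to\frac{2\pi}9,\qquad H\to\tfrac23I+\tfrac13(AA^\top-nn^\top). \tag{11}$$

By an isometry, $(A,n)$ can be placed on any orthonormal pair.

*The instance.* Let $\Gamma$ be large and $\varepsilon>0$ small. For each $l\le r^\star$ we create three kinds of columns:

- $2s$ *main* columns, which are extremal columns with $(A,n)=(z_l,\pm u_i)$;
- one *pinning* column, with $w=-\varepsilon z_l$ and $w^\star=(\Gamma/\varepsilon-\varepsilon)z_l$, so that $H=I$;
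- one *balancing* column, which is the extremal column on $(z_l,u_l')$ scaled by $\beta>0$.

Assign the target and adapter columns as follows.

| Kind | $A_j$ | $R_j$ | $\Delta_j$ | $\widehat\Delta_j=\Delta_j-R_j$ |
|---|---|---|---|---|
| Main | $z_l$ | $\Lambda z_l\pm\omega u_i$ | $\Lambda(z_l+\varepsilon u_l')$ | $\varepsilon\Lambda u_l'\mp\omega u_i$ |
| Pinning | $\varepsilon z_l$ | $(\Gamma/\varepsilon)z_l$ | $(\Gamma/\varepsilon)(z_l+\varepsilon u_l')$ | $\Gamma u_l'$ |
| Balancing | $\beta z_l$ | $\beta(\Lambda z_l+\omega u_l')$ | $\beta\Lambda(z_l+\varepsilon u_l')$ | $\beta(\varepsilon\Lambda-\omega)u_l'$ |

Define $w_{0,j}=w_j-\widehat\Delta_j$. Then $W^\star=W_0+\Delta$, $\operatorname{rank}\Delta=r^\star$ and $\operatorname{col}\widehat\Delta=\mathcal U$.

The rank-$r$ matrices near $\widehat\Delta$ have the chart $(I+K)(\widehat\Delta+Y)$, with $K:\mathcal U\to\mathcal Z$ and $Y_j\in\mathcal U$. The derivative of the loss in $Y$ vanishes because $A_j\perp\mathcal U$. The derivative in $K$ is the negative of

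$$\sum_jA_j\widehat\Delta_j^\top=\big(2s\varepsilon\Lambda+\varepsilon\Gamma+\beta^2(\varepsilon\Lambda-\omega)\big)\sum_lz_lu_l'^\top .$$

It vanishes when $\beta^2=\varepsilon(2s\Lambda+\Gamma)/(\omega-\varepsilon\Lambda)$, and we make this choice.

*The Hessian.* In this chart the Hessian is the form (9). Fix $\theta$ and $\Gamma$, and let $\varepsilon\to0$. Then $\beta\to0$, while the matrices $H_j$ do not change. The Hessian tends to

$$\mathcal Q_{\rm main}(K,Y)+\Gamma^2\sum_l\|Ku_l'\|^2+\sum_{j\text{ not main}}H_j[Y_j], \tag{12}$$

where $\mathcal Q_{\rm main}$ is the contribution of the main columns with $\widehat\Delta_j=\mp\omega u_i$. By (11), all $H_j$ are positive definite when $\theta$ is near $\pi$. If $s=0$, the form (12) is therefore positive definite.

Let $s>0$, and first restrict to those $K$ that vanish on every $u_l'$. Write $K_{li}=\langle z_l,Ku_i\rangle$. In the limit (11), the term of a main column, minimized over $Y_j$, is

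$$\omega^2\big(\tfrac23\|Ku_i\|^2+\tfrac13K_{li}^2\big)-\tfrac32\big(\|K^\top z_l\|^2+K_{li}^2\big).$$

Summing over $i$, $l$ and both signs gives

$$2\|K\|^2\Big(\frac{4\pi^2}{81}\cdot\frac{2r^\star+1}3-\frac{3(s+1)}2\Big)=3\|K\|^2\big(\gamma(r^\star+\tfrac12)-s-1\big).$$

The coefficient is positive by hypothesis. Fix $\theta$ close enough to $\pi$ that (12) is positive definite on this restricted subspace. A sufficiently large $\Gamma$ makes it positive definite on the whole space, by the Schur complement criterion. Finally, fix $\varepsilon$ small enough that the true Hessian is positive definite. Then $\widehat\Delta\ne\Delta$ is a strict local minimizer among matrices of rank at most $r$.

*Stability and trapping.* Among those matrices, choose a closed ball of radius $2a$ around $\widehat\Delta$ that excludes $\Delta$ and all dead columns, and on which $\widehat\Delta$ is the unique minimizer. On the shell of radii between $a$ and $2a$, the loss exceeds its value at the center by a positive margin. The margin survives small changes of $\alpha$ and $W_0$. The ball then still contains an interior minimizer, and any factorization of it is a spurious local minimizer of $F$.

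Start Algorithm 1 near a factorization of $\widehat\Delta$. Step 1 of the next proof, which uses no rank condition, shows that for small $\eta$ the loss decreases and the factors stay bounded. For small enough $\eta$, the product therefore moves by less than $a$ per step and cannot cross the shell. ∎

### A.6 Proofs of Theorem 4.3 and Corollary 4.4

Write $X=(B,C)$ and $\Phi(X)=X-\eta\nabla F(X)$. Let $\Sigma$ be the closed null set of factors with a dead column. We may take the initial set to be an open ball.

*Step 1: descent and boundedness.* Convexity of $g$ gives $f(W+T)\le f(W)-\langle A,T\rangle+\frac12\|T\|^2$. Hence each ball has a constant $L$ such that, for $X\notin\Sigma$ and $X'$ in that ball,

$$F(X')\le F(X)+\langle\nabla F(X),X'-X\rangle+\tfrac L2\|X'-X\|^2. \tag{13}$$

For $\eta\le1/(2L)$, a step within the ball lowers $F$ by at least $\frac\eta2\|\nabla F\|^2$.

As in Du et al. (2018), consider $S=B^\top B-C^\top C$. One step changes it by $\eta^2(C^\top A^\top AC-B^\top AA^\top B)$, which has norm at most $\eta^2\|\nabla F\|^2$. Its total change is thus at most $2\eta F(X_0)$. Moreover,

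$$\|B^\top B+C^\top C\|^2=\|S\|^2+4\|BC^\top\|^2 .$$

Together with (6), this bounds $\|X_t\|$ by a constant $M$, independent of $\eta\le1$, for as long as the descent inequality holds. Take $L$ for the ball of radius $2M$. Take $\eta_0\le\min\{1,1/(2L)\}$ so small that a step from the ball of radius $M$ stays in the larger ball. Descent and boundedness follow by induction.

*Step 2: null sets.* Adding (13) to its version with $X$ and $X'$ exchanged gives $\|\Phi(X)-\Phi(X')\|\ge\frac12\|X-X'\|$. So $\Phi$ is injective on the ball minus $\Sigma$, and preimages of null sets are null. In particular, almost every orbit avoids $\Sigma$. Also $D\Phi\succeq\frac12I$.

*Step 3: convergence.* By its explicit formula, $F$ is definable in the o-minimal structure $\mathbb R_{\rm an}$. Let $F_\infty=\lim F(X_t)$. If this value is attained, the orbit is constant from then on. Otherwise apply Kurdyka's (1998) inequality on the bounded open set $\{\|X\|<2M,\ X\notin\Sigma,\ F>F_\infty\}$. It provides an increasing concave function $\psi\ge0$ with $\psi'(F-F_\infty)\|\nabla F\|\ge1$ wherever $F-F_\infty$ is small. For large $t$, Step 1 then gives

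$$\psi(F(X_t)-F_\infty)-\psi(F(X_{t+1})-F_\infty)\ge\tfrac12\|X_{t+1}-X_t\|.$$

The orbit has finite length and converges, with $\nabla F(X_t)\to0$. This is the argument of Absil et al. (2005).

*Step 4: smooth limits.* By Theorem 4.1, a critical point outside $\Sigma$ with $BC^\top\ne\Delta$ has a negative Hessian eigenvalue. Near it, $\Phi$ is a $C^1$ diffeomorphism with an expanding direction. By the center-stable manifold theorem (Shub, 1987, Theorem III.7), the orbits that stay in some neighborhood of the point lie in a submanifold of positive codimension. Countably many such neighborhoods cover all these critical points. By Step 2, the initializations converging to any of them form a null set, as in Lee et al. (2016). This proves the first assertion.

*Step 5: dead limits.* Stable manifold theory does not apply on $\Sigma$. We use volume growth instead, in the spirit of Rantzer (2001). Assume (2), and suppose $w_j\to0$ with $w_j^\star\ne0$. Let $C_j$ be row $j$ of $C$, written as a vector. Since $w_{0,j}=w_j-BC_j$ is nonzero, the limit of $C_j$ is nonzero. Since $B^\top A_j\to0$, we also have $\langle w_{0,j},A_j\rangle\to0$. By (4),

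$$A_j=(1-c\theta_j/\pi)w_j^\star-w_j+\tfrac c\pi\|w_j^\star\|\sin\theta_j\,\hat w_j .$$

The first coefficient is at least $1-c>0$. Thus (2) forces $\liminf\sin\theta_j>0$, and so $h_j\to\infty$.

In the direction $(\dot B,\dot C)=(q_jC_j^\top,0)$, the Hessian of $F$ is at most $O(1)-2h_j\|C_j\|^4$. One eigenvalue of $D\Phi(X_t)$ therefore tends to infinity, while all are at least $1/2$. It follows that $\det D(\Phi^t)(X_0)\to\infty$.

However, $\Phi^t$ is injective and has its image in a fixed ball. By change of variables, $\int\det D(\Phi^t)\,dX_0$ is bounded uniformly in $t$. Fatou's lemma shows that these initializations form a null set. ∎

*Proof of Corollary 4.4.* By Theorem 4.1, every ball around a limit of positive loss contains a nonempty open set of smaller loss. The restarts are therefore well defined. By Step 3, their limits are almost surely Clarke critical points, and their values strictly decrease. A locally Lipschitz definable function has finitely many Clarke critical values (Bolte et al., 2007), which proves part 1.

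For part 2, Steps 1–3 give convergence at every rank. Zero loss implies $BC^\top=\Delta$ by (6). Theorem 4.3 guarantees zero loss at the stated rank. ∎

### A.7 Proof of Theorem 4.5

Put $f_N=\mathcal L_N/\mu_\alpha$. At kinks we fix a value $\sigma_\alpha'(0)\in[\alpha,1]$ and read $\nabla f$ as $\mathbb E\nabla f_N$. Differences of either loss along a segment are integrals of these gradients.

*Step 1: uniform concentration.* We claim that for each $\varepsilon>0$ there is $C_\varepsilon$ such that $N\ge C_\varepsilon(d+\log(1/\delta))$ implies, with probability at least $1-\delta$,

$$\|\nabla f_N(W)-\nabla f(W)\|\le\varepsilon^2\|W-W^\star\|\quad\text{for all }m,\ W,\ W^\star. \tag{14}$$

By homogeneity, it suffices to control the empirical means of

$$x\mapsto\big(\sigma_\alpha(x^\top w)-\sigma_\alpha(x^\top w^\star)\big)\sigma_\alpha'(x^\top w)\,x^\top u,\qquad\|w-w^\star\|=\|u\|=1 .$$

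Clip these functions to $[-T,T]$. Their subgraphs are described by boundedly many polynomial inequalities of bounded degree in $3d$ parameters, so they have VC dimension $O(d)$ (Goldberg & Jerrum, 1995). Their empirical means therefore deviate uniformly by $O(Te_N)$, where $e_N=\sqrt{(d+\log(1/\delta))/N}$ (van der Vaart & Wellner, 1996). The same holds for the functions $\min\{(x^\top u)^2,T\}$.

The unclipped function is bounded in absolute value by $\frac12(x^\top(w-w^\star))^2+\frac12(x^\top u)^2$. The empirical clipping error is thus at most $\sup_uN^{-1}\sum_i((x_i^\top u)^2-T)_+$. Write $(a-T)_+=a-\min\{a,T\}$, and use the $O(e_N)$ operator-norm deviation of the sample covariance (Vershynin, 2018). This bounds the error by $\mathbb E(Z^2-T)_++O((T+1)e_N)$, where $Z\sim\mathcal N(0,1)$. The population clipping error obeys the same bound. Choosing $T$ and then $C_\varepsilon$ large proves (14).

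*Step 2: a nearby smooth minimizer.* We may assume $\rho\le c$. Suppose the conclusion fails at $\widehat W=W_0+\widehat\Delta$, and rescale so that $\|\widehat W-W^\star\|=1$. Then $\widehat W$ minimizes $f_N$ on

$$\mathcal K=\{W:\operatorname{rank}(W-W_0)\le r,\ \|W-\widehat W\|\le\rho\}.$$

Integrating (14) along segments gives

$$f(W)\ge f(\widehat W)-2\varepsilon^2\|W-\widehat W\|\qquad(W\in\mathcal K). \tag{15}$$

Let $\overline W$ minimize $f+\frac\varepsilon2\|\cdot-\widehat W\|^2$ on $\mathcal K$. By (15), $\|\overline W-\widehat W\|\le4\varepsilon$, which we take to be at most $\rho/2$. Any factorization of $\overline W-W_0$ is then a local minimizer of the penalized two-factor objective. Step 1 of A.4 applies unchanged, so no column is dead.

From now on all quantities are evaluated at $\overline W$, where $\frac12\le\|R\|\le2$. The penalized surrogate is $\widetilde A=A-\varepsilon(\overline W-\widehat W)$, and the penalized column Hessians are $\widetilde H_j=H_j+\varepsilon I$.

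*Step 3: exceptional columns carry little residual.* Let $u$ be a unit vector. At $w_j=0$, inequality (3) shows that one of the moves $\pm\frac\rho4\|R_j\|u$ lowers $f_j$ by a fixed multiple of $\|R_j\|^2$. By continuity and homogeneity, there are $\nu,c_1>0$, depending only on $\alpha$ and $\rho$, such that the decrease is at least $c_1\|R_j\|^2$ whenever $\|w_j\|<\nu\|w_j^\star\|$.

Choose $u$ in the column space of $\overline W-W_0$, or arbitrarily if this matrix is zero. Making all these moves at once keeps us in $\mathcal K$. Since $f(\overline W)\le f(\widehat W)$, inequality (15) shows that these columns have total squared residual at most $2\varepsilon^2/c_1$.

The columns with $\|\widetilde A_j-A_j\|>\varepsilon\|R_j\|$ have total squared residual at most $\|\overline W-\widehat W\|^2\le16\varepsilon^2$. Call a column *regular* if it belongs to neither group and $R_j\ne0$. The remaining columns have total squared residual at most $E:=(16+2/c_1)\varepsilon^2$.

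*Step 4: a uniform form of Lemma A.2.* In any fixed dimension, the triples $(R_j,A_j,H_j)$ arising from columns with $\|R_j\|=1$ and $\|w_j\|\ge\nu\|w_j^\star\|$ form a compact set. Indeed, $w_j$ stays away from zero. If $\|w_j\|\to\infty$, then $A_j-R_j\to0$ and $H_j\to I$, and this limit is realized by a collinear column.

By (5), $\|A_j\|/\|R_j\|$ is therefore bounded below on regular columns. For small $\varepsilon$, regular columns exist and $\widetilde A\ne0$. Step 2 of A.4 then shows that $B$ has full rank. Step 3 of A.4 gives $\widetilde A_j\perp\mathcal U$ and $\widetilde H_j\succeq0$ on $\mathcal U$. It also gives (10), for every choice of the $y_j$, for the forms $\widetilde Q_j$ built from $\widetilde A_j$ and $\widetilde H_j$.

We claim that there are $\varepsilon_0,c_0>0$, depending only on $\alpha,\nu,r$, such that for $\varepsilon\le\varepsilon_0$ every regular column has a $y_j$ with $\widetilde Q_j(y_j)\le-c_0\|R_j\|^2$. Otherwise, take a sequence of normalized counterexamples with $\varepsilon,c_0\to0$. Each involves only $\mathcal U,\mathcal Z,w_j,w_j^\star,\widetilde A_j$, so it can be placed in $\mathbb R^{2r+3}$. Along a subsequence, the subspaces have constant dimensions and converge, and the triples converge. The limit satisfies the hypotheses of Lemma A.2. The vector $y$ supplied by that lemma makes $\widetilde Q_j(y)$ converge to a negative number, a contradiction.

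For all other columns take $y_j=0$. Since $\widetilde H_j\preceq2I$, we have $\widetilde Q_j(0)\le2r\|R_j\|^2$. Hence

$$0\le\sum_j\widetilde Q_j(y_j)\le-c_0\big(\tfrac14-E\big)+2rE .$$

This is false once $\varepsilon$ is small enough in terms of $\alpha$, $r$ and $\rho$. ∎
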